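# Multi-Target Shrinkage to Rotated Targets: Sharp Statistical and Low-Degree Thresholds in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Target Shrinkage (MTS) improves an estimate by combining it with estimates from similar data sets. It presupposes that all data sets use the same coordinates. We ask whether $K$ additional data sets still help when each has undergone its own unknown rotation. We study a Gaussian random-effects model with known variances, in which every data set has a fixed number of symmetric $p\times p$ parameters and $p\to\infty$. Let $\rho_j$ be the correlation, before rotation, between two data sets' estimates of the $j$th parameter.

If $\sum_j\rho_j<1$, no number of rotated data sets reduces the limiting error. If $\sum_j\rho_j^2>1$, a single one does, through a polynomial shrinkage target of degree $\mathcal O(\log p)$ that can be approximated in polynomial time. Our main result concerns the region $\sum_j\rho_j^2<1<\sum_j\rho_j$. There a constant number of data sets helps, yet no polynomial estimator of degree $p^{\varepsilon/9}$ gains anything from $p^{1-\varepsilon}$ of them. The two errors can differ by an arbitrarily large factor. The lower bound is proved with loop equations. The statistical and polynomial-time results carry over to sample covariance matrices close to the identity, for polynomially bounded $K$ and $n\gg Kp^3$ observations.

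**Keywords:** Shrinkage, Transfer Learning, Procrustes Alignment, Low-Degree Polynomials, Loop Equations

## 1 Introduction and Motivation

Shrinkage lowers the error of an unbiased estimate by pulling it towards a target (Stein, 1956; Ledoit and Wolf, 2004). In the Multi-Target Shrinkage of Bartz, Höhne and Müller (2014), the estimates from $K$ additional data sets serve as targets simultaneously. A leading application is brain-computer interfacing, where other subjects stand in for expensive training data. Later work treats the pooling of covariance matrices (Raninen et al., 2022) and gives oracle and minimax bounds for many means (Blanchard et al., 2024). All of these methods compare data sets coordinate by coordinate.

Different subjects rarely share coordinates. Suppose that the sensors record sources through a subject-specific mixing matrix $M$. Whitening with a baseline covariance $MM^\top$ then leaves the unknown rotation $(MM^\top)^{-1/2}M$. Bartz et al. rotate their targets in Simulation 4 and find that MTS discards those with large angles.

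In practice one estimates the rotation by matching the class covariance matrices of two subjects (Rodrigues et al., 2019). But the matrices being matched are the noisy estimates that one set out to improve. This raises two questions:

- When does a rotated data set contain any usable information?
- Can many data sets compensate for a poor match with each single one?

We answer both in a Gaussian random-effects model. The answers depend on $r_1=\sum_j\rho_j$ and $r_2=\sum_j\rho_j^2$, where $j$ runs over the classes.

| regime | arbitrary estimators | polynomial estimators |
|---|---|---|
| $r_1<1$ | no $K$ helps | no $K$ helps |
| $r_2<1<r_1$ | $K=1$ does not help; a constant $K$ does | $K\le p^{1-\varepsilon}$ does not help at degree $p^{\varepsilon/9}$; $K\ge p^{C}$ helps at degree $\mathcal O(\log p)$ |
| $r_2>1$ | $K=1$ helps | $K=1$ helps at degree $\mathcal O(\log p)$ |

*Table 1: when rotated data sets reduce the limiting expected squared error.*

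The middle row is the main result. Statistically, a constant number of subjects can compensate for a poor match. For polynomial estimators of low degree, adding subjects does not move the threshold at all until their number is almost the dimension.

Low-degree polynomials are a standard proxy for efficient algorithms (Hopkins and Steurer, 2017). Schramm and Wein (2022) and Sohn and Wein (2025) developed lower bounds for estimation in this class. Kunisky et al. (2024) and Semerjian (2024) combine the method with orthogonal invariance.

The closest precedent for our gap concerns permutations: Even and Ganassali (2026) find one in the alignment of several Gaussian graphs. For rotations, Pumir et al. (2019) study many noisy copies of a point cloud, and the preprint arXiv:2612.35029 bounds the information shared by several rotated Gaussian views. We know of no earlier sharp low-degree threshold for many conjugated matrix tuples.

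The difficulty in the lower bound is that the data sets are strongly dependent, even after rotation. Instead of constructing an orthogonal basis, we derive from rotation invariance a linear recursion for the Hermite coefficients of an estimator. This recursion is a contraction when $r_2<1$. It is modelled on the loop equations of Makeenko and Migdal (1979), and the use of a weighted norm follows Chatterjee (2019).

Two further ideas are borrowed. Our target adapts the long-walk estimators of Hopkins and Steurer, and the count of invariants in Lemma 3 is known in physics (Sundborg, 2000).

Section 2 sets up the model and Section 3 states the thresholds. Sections 4 and 5 specialize them to means and covariance matrices. All proofs are in the appendix.

## 2 Notation, distributional assumptions and asymptotic framework

**General notation.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. A GOE matrix is a centred symmetric Gaussian $p\times p$ matrix with
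$$\mathbb E\,G_{ab}G_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/p,\tag{1}$$
so that $\mathbb E\|G\|^2=p+1$. For a word $w=(w_1,\dots,w_L)$ we write $A_w=A_{w_1}\cdots A_{w_L}$ and $\rho^w=\prod_t\rho_{w_t}$.

For a polynomial $P$ of a centred Gaussian vector $Y$, its Wick ordering is ${:}P(Y){:}=\mathbb E[P(Y+\mathrm iY')\mid Y]$, where $Y'$ is an independent copy of $Y$.

**Distributional assumptions.** There are data sets $k=0,\dots,K$, with $K\ge1$, and classes $j=1,\dots,m$.

- **(A1)** The parameters are $\theta^k_j=\sqrt{\alpha_j}\,X_j+\sqrt{\beta_j}\,E^k_j$, with known $\alpha_j>0$ and $\beta_j\ge0$. Their unbiased estimates are $\hat\theta^k_j=\theta^k_j+Z^k_j$. All $X_j,E^k_j,Z^k_j$ are independent GOE matrices.
- **(A2)** We observe $\hat\theta^0_j$ and the targets $\widehat T^k_j=U_k\hat\theta^k_jU_k^\top$ for $k\ge1$. The $U_k$ are unobserved Haar orthogonal matrices, independent of each other and of everything else.

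Assumption (A1) splits each parameter into a shared part and an individual part. Assumption (A2) says that all classes of one data set undergo the same rotation. Put
$$\sigma_j^2=1+\alpha_j+\beta_j,\qquad \rho_j=\alpha_j/\sigma_j^2,\qquad \bar\rho=\max_j\rho_j,\qquad r_1=\sum_j\rho_j,\qquad r_2=\sum_j\rho_j^2 .$$

**Notation for MTS.** The expected squared error (ESE) of an estimator $\tilde\theta$ is
$$\Delta(\tilde\theta)=\frac1{p+1}\sum_j\mathbb E\|\tilde\theta_j-\theta^0_j\|^2 .$$
Without additional data sets, the best estimator is Single-Target Shrinkage, $\hat\theta^{\rm STS}_j=(1-\sigma_j^{-2})\hat\theta^0_j$. We denote its ESE by $\Delta^{\rm STS}$.

The *gain* of $\tilde\theta$ is $\Delta^{\rm STS}-\Delta(\tilde\theta)$. Let $\Gamma_K$ be the largest gain of any estimator. Let $\Gamma_{K,D}$ be the largest gain of a polynomial of degree at most $D\ge1$ in the observed entries.

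**Asymptotic setting.** The numbers $m,\alpha_j,\beta_j$ are fixed and $p\to\infty$, while $K$ and $D$ may grow with $p$. Positive constants $c,C$ depend only on the fixed numbers and may change from line to line.

## 3 Multi-Target Shrinkage to rotated targets

If the rotations were known, linear MTS would have a constant gain for any values of the $\rho_j$. Our main theorem describes what remains of this for polynomials when the rotations are unknown.

**Theorem 1 (low-degree barrier).** *Assume (A1), (A2) and $r_2<1$. If $KD^8\le cp$, then*
$$\Gamma_{K,D}\le C\,K^2D^4/p^2 .$$

*Proof.* See Appendix A.2.

The theorem covers linear MTS, shrinkage towards products of sample matrices, and weights that are polynomials in traces. The coefficients may be tuned with full knowledge of the model. The condition $r_2<1$ involves only a pair of data sets, although the estimator may use almost $p$ of them jointly.

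### 3.1 A target that is invariant to the rotation

Let $A$ and $B$ be tuples of GOE matrices such that $A_j$ and $B_j$ have correlation $\kappa_j$, and suppose that $s=\sum_j\kappa_j^2>1$. With $L=\lceil4\log p/\log s\rceil$, define for class $i$
$$\mathcal T_i(A,B)=p\,s^{-L}\sum_{w\in\{1,\dots,m\}^L}\kappa^w\;{:}A_w{:}\;\,{:}\operatorname{tr}(B_iB_w){:}\,.\tag{2}$$
This matrix is symmetric and does not change when $B$ is conjugated. The traces of $B$ act as weights for products of the matrices $A_j$, so no rotation has to be estimated.

**Theorem 2 (efficient MTS).** *Assume (A1), (A2) and one of the following:*

1. *$r_2>1$;*
2. *$r_1>1$ and $K\ge p^C$.*

*Then, for large $p$, a linear combination of $\hat\theta^0$ with targets of the form (2) has gain at least $c$. In particular, $\Gamma_{K,D}\ge c$ for $D\ge C\log p$. A randomized estimator with gain at least $c$ can be computed with $p^{\mathcal O(1)}$ arithmetic operations.*

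*Proof.* See Appendix A.3.

Theorems 1 and 2 show that $r_2=1$ is the exact low-degree threshold whenever $K\le p^{1-\varepsilon}$ and $C\log p\le D\le p^{\varepsilon/9}$.

### 3.2 Estimators without computational restrictions

**Theorem 3 (statistical thresholds).** *Assume (A1) and (A2).*

1. *If $r_1<1$, then $\Gamma_K\le C/p^2$ for every $K$.*
2. *If $r_2<1$, then $\Gamma_1\le C/p^2$.*
3. *If $r_1>1$, then $\Gamma_K\ge c$ for all $K\ge C$ and large $p$.*
4. *If $r_1>1$ and all $\beta_j=0$, then $\Delta^{\rm STS}=r_1$, and for $K\ge C$ the smallest possible ESE is at most*
$$\bar\rho\,r_1+10+2\log\frac{r_1}{1-\bar\rho}.$$

*Proof.* See Appendix A.4.

Part 3 and Theorem 1 together give the gap, and part 4 shows how large it can be. Take $m\ge5$, $\beta_j=0$ and $\rho_j=1/(2\sqrt m)$. With a constant number of additional data sets, the optimal ESE is at most $11+\log m$. Every polynomial of degree $p^{\varepsilon/9}$ has ESE at least $\sqrt m/2-o(1)$, even with $p^{1-\varepsilon}$ additional data sets.

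## 4 Multi-Target Shrinkage of the mean

Suppose that each observation is a symmetric matrix, such as a connectivity matrix. In class $j$ of data set $k$, we have $n$ observations. Before rotation they equal $\theta^k_j+\sqrt n\,G$, with independent GOE matrices $G$.

The class means are sufficient and satisfy (A1) and (A2) exactly. Theorems 1–3 therefore apply to estimators based on them. Here $n$ may stay fixed as $p\to\infty$, which is the finite observations large dimensional limit of Bartz et al.

## 5 Multi-Target Shrinkage of the covariance matrix

Put $\epsilon=\sqrt{p/n}$, $U_0=I$ and $\bar\sigma=\max_j\sigma_j$. Draw the parameters as in (A1), conditioned on $\|\theta^k_j\|_{\rm op}\le3\bar\sigma$ for all $k,j$. Let $S^k_j$ be the sample covariance of $n$ independent Gaussian vectors with known mean zero and covariance
$$U_k(I+\epsilon\,\theta^k_j)U_k^\top .$$
This describes whitened data whose class differences are of the same order as the sampling error.

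In this *covariance model*, the matrices $(S^k_j-I)/\epsilon$ replace the observations in (A2). Estimating $\theta^0_j$ is the same as estimating the $j$th covariance matrix of data set $0$.

**Theorem 4 (transfer to covariance matrices).** *Let $K\le p^{\mathcal O(1)}$ and $n/(Kp^3)\to\infty$. Take any estimator, possibly randomized, in either the covariance model or the model of Section 2. Project each of its components onto the Frobenius ball of radius $3\bar\sigma\sqrt p$. The ESE of the result in the other model exceeds the original ESE by at most $o(1)$, uniformly over estimators.*

*Proof.* See Appendix A.5.

Under these growth conditions, Theorem 3 and the algorithmic part of Theorem 2 hold for covariance matrices, up to $o(1)$. Polynomial-time estimators also have the same limiting performance in the two models. We do not claim Theorem 1 itself for polynomials in sample covariance matrices.

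## 6 Discussion

For aligned targets, the benefit of MTS grows gradually with their similarity. For rotated targets in our model, it is zero up to a threshold. Additional subjects lower the statistical threshold from $r_2=1$ to $r_1=1$, but fewer than $p^{1-\varepsilon}$ of them leave the low-degree threshold where it was. Recording more classes, in contrast, increases both sums.

Theorem 1 is unconditional for polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. The results are theoretical, and we have not tested the target (2) on data.

Several questions remain open:

- the critical cases $r_1=1$ and $r_2=1$;
- the exact exponent of $K$, between $1$ and $C$, at which low-degree estimators begin to succeed;
- non-Gaussian random effects, and covariance estimation with $n$ proportional to $p$.

## Appendix A. Proofs

### A.1 Preliminaries

**The gain.** Put $Y_{k,j}=\hat\theta^k_j/\sigma_j$ and call the tuple $Y_k$ the $k$th *view*. Each $Y_{k,j}$ is a GOE matrix, and different classes are independent. Within class $j$, the covariance of views $k$ and $l$ is (1) multiplied by
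$$\Sigma^j_{kl}=\begin{cases}1,&k=l,\\ \rho_j,&k\ne l.\end{cases}$$
Below, "covariance" of two such matrices always refers to this multiplier.

The residual $R_j=X_j-\sqrt{\rho_j}\,Y_{0,j}$ is independent of $Y_0$. Its covariance with $Y_{l,j}$ is $\sqrt{\rho_j}(1-\rho_j)$ for $l\ge1$. Gaussian conditioning gives
$$\mathbb E[\theta^0_j-\hat\theta^{\rm STS}_j\mid X,Y,U]=\zeta_jR_j,\qquad \zeta_j=\sqrt{\alpha_j}/(1+\beta_j).$$
Hence the gain of $\hat\theta^{\rm STS}+f$ is
$$\frac1{p+1}\sum_j\Big(2\zeta_j\,\mathbb E\langle f_j,R_j\rangle-\mathbb E\|f_j\|^2\Big).\tag{3}$$

We add an auxiliary class $0$ with $\rho_0=0$, and put $G=Y_{0,0}$. For a symmetric matrix $f$ independent of $G$,
$$\mathbb E\operatorname{tr}(fG)^2=\tfrac2p\,\mathbb E\|f\|^2.\tag{4}$$

**Wick calculus.** We use three standard facts (Janson, 1997, Chapters 3 and 15).

- The expectation of a product of Wick monomials is the sum, over complete pairings with no pair inside one monomial, of the products of covariances.
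- A product of two Wick monomials is the sum, over partial pairings between them, of the covariances times the Wick monomial of the unpaired variables.
- For a polynomial $F$, we have $\mathbb E[{:}\xi_1\cdots\xi_d{:}\,F(Y)]=\mathbb E[\partial_{\xi_1}\cdots\partial_{\xi_d}F]$, where $\partial_\xi$ is the derivative in the direction $\operatorname{Cov}(\xi,Y)$.

**Shapes.** A *letter* is a pair $(k,j)$, and a *loop* is a nonempty cyclic word of letters. A *shape* $S$ is a finite family of loops in which only the views are specified. Its positions are called *slots*. For an assignment $\mathbf j$ of classes to the slots, $Y_S(\mathbf j)$ is the product, over the loops, of the traces of the corresponding matrix products.

**Lemma 1.** *Consider GOE views with independent classes and arbitrary covariances $\Sigma^j_{kl}\in[0,1]$. Let $S$ have at most $d$ slots and $q$ loops. For every real array $z$,*
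$$\mathbb E\Big(\sum_{\mathbf j}z(\mathbf j)\,{:}Y_S(\mathbf j){:}\Big)^2\le(2d)^q\,e^{d^2/p}\,\|z\|_2^2 .$$
*If $z$ vanishes unless one given slot, and no other, has class $0$, then $(2d)^q$ may be replaced by $2(2d)^{q-1}$.*

*Proof.* The bound increases with $d$, so assume there are exactly $d$ slots. Each slot carries two matrix indices, and the matrix products define a perfect matching $\pi$ of these $2d$ index positions.

By (1), the second moment is a sum over the maps $g$ that permute the slots and may swap the two positions of each slot. The sum over indices contributes $p^{\operatorname{cyc}(\pi,g\pi)-d}$, where $\operatorname{cyc}$ counts the cycles in the union of two matchings. The sum over classes is at most $\|z\|_2^2$ in absolute value, by Cauchy–Schwarz.

A map that preserves $\pi$ is determined by the image of one position in each loop. So each matching $\pi'$ equals $g\pi$ for at most $(2d)^q$ maps. In the special case, only maps that fix the given slot contribute, which leaves two choices for its loop. Finally,
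$$\sum_{\pi'}p^{\operatorname{cyc}(\pi,\pi')}=p(p+2)\cdots(p+2d-2)\le p^de^{d^2/p}.\qquad\square$$

### A.2 Proof of Theorem 1 (low-degree barrier)

**Step 1: reduction to an invariant polynomial.** Fix a class $i$ and let $f=f_i$ in (3) have degree at most $D$. Replace $f$ by the Haar average
$$\mathbb E_{V_0,\dots,V_K}\;V_0^\top f(V_0Y_0V_0^\top,\dots,V_KY_KV_K^\top)\,V_0 .$$
This preserves $\mathbb E\langle f,R_i\rangle$ and does not increase the degree or $\mathbb E\|f\|^2$.

Now $F=\operatorname{tr}(fG)$ has degree at most $d=D+1$. It is invariant under conjugation of each view separately, where $G$ belongs to view $0$. By homogeneity we may assume $\mathbb EF^2=1$.

Let $\partial_{k,j}$ be $2/p$ times the Frobenius gradient in $Y_{k,j}$. It is a symmetric matrix of commuting differential operators. For a word $w$ of letters, put $[w]=\operatorname{tr}\partial_w$, with $[\emptyset]=p$. Define
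$$\psi(S,\mathbf j)=\mathbb E\Big[\prod_{\text{loops }w}[w]\,F\Big],\qquad N(S)=\Big(\sum_{\mathbf j}\psi(S,\mathbf j)^2\Big)^{1/2}.$$
We have $N(S)=0$ if $S$ has more than $d$ slots.

Let $S_{0l}$ be the shape with one loop and two slots, in views $0$ and $l$. Since $\partial_{0,0}F=2f/p$, integration by parts gives
$$|\mathbb E\langle f,R_i\rangle|=\sqrt{\rho_i}(1-\rho_i)\,\frac p2\,\Big|\sum_{l=1}^K\psi\big(S_{0l},(0,i)\big)\Big|\le\frac p2\sum_{l=1}^KN(S_{0l}).\tag{5}$$
We will show that $N(S_{0l})\le Cd^2/p$.

**Step 2: the loop equation.** Invariance under conjugation of view $k$ gives the matrix identity
$$\sum_j\big(Y_{k,j}\,(\partial_{k,j}F)-(\partial_{k,j}F)\,Y_{k,j}\big)=0 .$$
Fix a family of loops, one of which is $w$. Let $\mathcal D$ be the product of $[w']$ over the other loops $w'$. Apply $(\partial_w)_{ba}\mathcal D$ to entry $(a,b)$ of the identity, sum over $a,b$, and take expectations.

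If no derivative acts on the factor $Y_{k,j}$, integration by parts replaces it by $\sum_l\Sigma^j_{kl}\partial_{l,j}$, and the term $l=k$ cancels. If a derivative $\partial$ does act on it, we use the rules
$$\operatorname{tr}(P\partial QY)\mapsto\tfrac1p\big(\operatorname{tr}P\operatorname{tr}Q+\operatorname{tr}P^\top Q\big),\qquad\operatorname{tr}(P\partial)\operatorname{tr}(QY)\mapsto\tfrac1p\big(\operatorname{tr}PQ+\operatorname{tr}P^\top Q\big).$$
Writing $\bar v$ for the reversal of $v$, we obtain
$$\begin{aligned}0={}&\sum_{l\ne k}\sum_j\rho_j\,\mathbb E\big([w\,(l,j)(k,j)]-[w\,(k,j)(l,j)]\big)\mathcal DF\\&+\frac1p\sum_{w=uxv}\mathbb E\big([v][xu]+[\bar vxu]-[vx][u]-[x\bar vu]\big)\mathcal DF\\&+\frac1p\sum_{w'=xv}\mathbb E\big([xwv]+[xw\bar v]-[wxv]-[wx\bar v]\big)\mathcal D'F .\end{aligned}\tag{6}$$
In the second line, $x$ runs over the slots of $w$ in view $k$. In the third line, it runs over the slots in view $k$ of the other loops $w'$, each rotated to begin at $x$. The operator $\mathcal D'$ is $\mathcal D$ without the factor $[w']$.

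A *boundary* is a cyclic adjacency between two slots with different views. Let $b(S)$, $q(S)$ and $v(S)$ be the numbers of boundaries, loops and distinct views. Call $S$ *pure* if $b(S)=0$, and *mixed* otherwise.

Let $S$ be mixed, with at most $d$ slots. Choose $w$ so that it ends in some view $k$ and begins in a view $k'\ne k$. Then $u$ is never empty in (6). The only term with an empty loop is $p^{-1}[\emptyset][xu]$, and it equals $\psi(S,\mathbf j)$.

Solve (6) for this term and take the $\ell^2$ norm over $\mathbf j$. Cauchy–Schwarz for the sum over $j$ gives
$$N(S)\le\sqrt{r_2}\,\sum_{l\ne k}\big(N(S^{kl})+N(S^{lk})\big)+\frac1p\sum_{S'}N(S').\tag{7}$$
Here $S^{kl}$ is obtained by appending to $w$ two slots, in views $k$ and $l$. The shapes in (7) have the following properties.

- $S^{kk'}$ has the same $b$, $q$ and $v$ as $S$.
- Every other $S^{kl}$ or $S^{lk}$ has at least one more boundary than $S$, and the same $q$. It has one more view if $l$ does not occur in $S$.
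- There are at most $4d$ shapes $S'$, and each is a rearrangement of the slots of $S$. Only two adjacencies can be broken: the one that closes $w$, and one next to $x$. Thus $b(S')\ge b(S)-2$, $q(S')\le q(S)+1$ and $v(S')=v(S)$.

**Step 3: mixed shapes.** Put
$$\bar K=K+1,\qquad a=\frac2{1-\bar\rho},\qquad\tau=a\sqrt{2d},\qquad\Lambda=C_0d^3,$$
and define the weight
$$\omega(S)=\Lambda^{-b(S)}\,\tau^{q(S)}\,\bar K^{\,q(S)-v(S)}.$$
Let $M$ and $M_0$ be the maxima of $N/\omega$ over nonempty mixed and pure shapes, respectively. They are finite, because only finitely many shapes have $N\ne0$.

At most $d$ views occur in $S$. Each of the others gains a factor $1/\bar K$ in the weight. So (7) yields
$$M\le\sqrt{r_2}\Big(1+\frac{2(d+1)}\Lambda\Big)M+\eta\max(M,M_0),\qquad\eta=\frac{4d\Lambda^2\tau\bar K}p .\tag{8}$$
Since $r_2<1$, we can choose $C_0$ so large that the first coefficient is at most $(1+\sqrt{r_2})/2$. We also require
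$$3d^2/\Lambda\le\tfrac12,\qquad2ad^2(3d^2/\Lambda)^2\le\tfrac12 .\tag{9}$$
The hypothesis $KD^8\le cp$ makes $\eta$ as small as we wish and ensures $e^{d^2/2p}\le2$.

**Step 4: pure shapes.** We claim that
$$M_0\le2+M.\tag{10}$$
Let $S$ be pure, with at most $d$ slots and with loops in views $k_1,\dots,k_q$. Fix $\mathbf j$, and let $x_h\in[0,\bar\rho]$ be the product of the $\rho_{j_t}$ over the slots of loop $h$. Row $k_h$ of the inverse of the $\bar K\times\bar K$ matrix $(1-x_h)I+x_h\mathbf 1\mathbf 1^\top$ is
$$g_h(l)=\frac1{1-x_h}\Big(\mathbf 1_{l=k_h}-\frac{x_h}{1+Kx_h}\Big).$$
It satisfies
$$|g_h(l)|\le\frac{\mathbf 1_{l=k_h}+1/\bar K}{1-\bar\rho},\qquad\sum_lg_h(l)=\frac1{1+Kx_h}.\tag{11}$$

For an assignment $\chi$ of views to the slots, let $S_\chi$ be the resulting shape. Write $S_{\mathbf l}$ when loop $h$ lies entirely in view $l_h$. The third Wick identity gives
$$\sum_{\mathbf l}\prod_hg_h(l_h)\;\mathbb E\big[{:}Y_{S_{\mathbf l}}(\mathbf j){:}\,F\big]=\sum_\chi\prod_he_h(\chi)\;\psi(S_\chi,\mathbf j),\tag{12}$$
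where
$$e_h(\chi)=\sum_lg_h(l)\prod_{t\in\text{loop }h}\Sigma^{j_t}_{l,\chi_t}.$$

By Lemma 1 and duality, each array $\mathbb E[{:}Y_{S_{\mathbf l}}(\mathbf j){:}F]$ has $\ell^2$ norm at most $2(2d)^{q/2}$. The bound on $|g_h(l)|$ in (11) does not depend on $\mathbf j$ and sums to $a$. So the left side of (12) has norm at most $2\tau^q$. This is at most $2\omega(S)$, because $v(S)\le q$.

The coefficients on the right side have three properties, uniformly in $\mathbf j$.

- If $\chi$ is constant on loop $h$, then $e_h=1$ when its value is $k_h$, and $e_h=0$ otherwise. This is the definition of $g_h$.
- In all cases, $|e_h|\le a$.
- If $\chi$ avoids $k_h$ on loop $h$, then $|e_h|\le ad/\bar K$.

To see the third property, note that the product in $e_h$ equals $x_h$, except for at most $d$ values of $l$, none of which is $k_h$. By (11), the constant part contributes $x_h/(1+Kx_h)\le1/\bar K$. The exceptions contribute at most $d/((1-\bar\rho)\bar K)$.

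The right side of (12) is therefore $\psi(S,\mathbf j)$ plus terms in which $\chi$ is nonconstant on a nonempty set $H$ of loops and agrees with $S$ elsewhere. Let $u(\chi)$ count the views of $S_\chi$ that do not occur in $S$. Then
$$v(S)-v(S_\chi)\le\#\{h\in H:\chi\text{ avoids }k_h\text{ on loop }h\}-u(\chi).$$
Combining this with the bounds on $e_h$ gives
$$\sup_{\mathbf j}\prod_h|e_h(\chi)|\;\frac{\omega(S_\chi)}{\omega(S)}\le(ad)^{|H|}\,\Lambda^{-b(S_\chi)}\,\bar K^{-u(\chi)}.$$

We now sum over $\chi$. On each loop in $H$, choose $b\ge2$ boundaries, in at most $d^b$ ways. Then choose the views of the resulting arcs one after another. Each view is either one already met, with at most $2d$ choices, or a new one, with at most $\bar K$ choices of weight $1/\bar K$. By (9), the total is at most
$$\Big(1+ad\sum_{b\ge2}(3d^2/\Lambda)^b\Big)^d-1\le e^{1/2}-1\le1 .$$
Hence $N(S)\le(2+M)\,\omega(S)$, which proves (10).

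**Step 5: conclusion.** For small $\eta$, (8) and (10) give $M\le C\eta$. The shape $S_{0l}$ has $b=2$, $q=1$ and $v=2$. Therefore
$$N(S_{0l})\le C\eta\,\Lambda^{-2}\tau/\bar K\le Cd^2/p .$$
Undoing the normalization of $F$ with (4), inequality (5) becomes
$$|\mathbb E\langle f_i,R_i\rangle|\le CKd^2\big(\mathbb E\|f_i\|^2/p\big)^{1/2}.$$
Insert this into (3) and maximize over $\mathbb E\|f_i\|^2$. The gain is at most $CK^2d^4/p^2$. $\square$

### A.3 Proof of Theorem 2 (efficient MTS)

**Lemma 2.** *Let $A,B$ be views with correlations $\kappa_j\in(0,1)$ and $s=\sum_j\kappa_j^2>1$. Let $R$ be a multiple of a GOE matrix of class $i$ in the same Gaussian family. Suppose that $R$ is independent of $A$ and has covariance $\gamma>0$ with $B_i$. Then, for large $p$,*
$$\mathbb E\langle\mathcal T_i,R\rangle\ge\gamma(p+1),\qquad\mathbb E\|\mathcal T_i\|^2\le C(p+1),$$
*where $C$ depends only on $\kappa$.*

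*Proof.* **First moment.** Every term in the Wick expansion is nonnegative. Keep the pairing that matches $A_{w_t}$ with $B_{w_t}$ for all $t$, with parallel indices. It contributes
$$p\,s^{-L}\sum_w(\kappa^w)^2\,p^{-1}\,\mathbb E\langle R,B_i\rangle=\gamma(p+1).$$

**Second moment.** By (4), it suffices to bound the $L^2$ norm of
$$F=p\,s^{-L}\sum_w\kappa^w\,{:}\operatorname{tr}(GA_w){:}\;{:}\operatorname{tr}(B_iB_w){:}$$
by a constant. Number the slots of both loops $0,\dots,L$, and expand the product over *patterns*. A pattern is a partial pairing between the two loops, together with a choice of one of the two terms of (1) for each pair. The slot of $G$ is never paired. Each pattern gives a power of $p$ times an expression of the kind in Lemma 1, with some array $z$.

*The array.* Join slot $t$ of the first loop to slot $t$ of the second by a *link*, for $t=1,\dots,L$. Links and pairs form disjoint paths and cycles. The class is constant on each of them, and every edge carries a factor $\kappa_j$.

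A cycle contributes a factor at most $s$. A path contributes a tensor factor of norm at most $\sqrt s$, or at most $1$ if it contains the slot of $B_i$.

Call a pair *direct* if it coincides with a link. The cycles with only one link are those formed by direct pairs. Hence a pattern with $h$ direct pairs has
$$\|z\|_2\le s^{(L+h)/2}\le s^L.\tag{13}$$

*The power of $p$.* Suppose there are $e\ge1$ pairs, each contributing $1/p$. Following the identified indices splits the diagram into closed faces. A face through unpaired slots becomes a loop of the resulting shape. An empty face contributes a factor $p$. Each pair has two sides, and every face has an even number of sides, because it alternates between the two original loops.

Group together pairs that share an empty two-sided face, and call the groups *strips*. A strip matches an interval of the first loop with an interval of the second, in the same or the reverse order. There are at most $2(L+1)^3$ possible strips.

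With $\nu$ strips, there are $e-\nu$ empty two-sided faces, and $2\nu$ sides remain. The face through $G$ uses at least two of these sides, and every further empty face uses at least four. So the power of $p$ is at most $p^{-(\nu+1)/2}$, and the resulting shape has at most $\nu$ loops.

*Summation.* We use the triangle inequality and the second form of Lemma 1, with $d=2L+2$.

- The empty pattern contributes at most $Cp\,s^{-L/2}\sqrt L=o(1)$.
- Patterns with $\nu\ge2$ strips contribute at most $\sum_{\nu\ge2}p^{-(\nu-1)/2}(CL^4)^\nu=o(1)$.
- A single strip either matches $t$ with $t$ in the same order throughout, or has at most two direct pairs. In the second case it is a nonzero cyclic shift or a reflection. By (13), single strips contribute at most
$$Cs^{-L}\Big(\sum_{h=1}^L(L-h+1)\,s^{(L+h)/2}+2(L+1)^3s^{L/2+1}\Big)\le C.\qquad\square$$

**Case 1.** Apply Lemma 2 with $A=Y_0$, $B=Y_1$, $\kappa_j=\rho_j$ and $R=R_i$. The target can be computed from the rotated view. By (3), adding $\lambda\mathcal T_i$ to $\hat\theta^{\rm STS}_i$ has gain at least $2\zeta_i\gamma\lambda-C\lambda^2$. This is a positive constant for a small constant $\lambda$.

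**Case 2.** Apply Lemma 2 with $A=Y_0$, $B=X$, $\kappa_j=\sqrt{\rho_j}$ and $R=R_i$. Although $X$ is not observed, we can compute
$$f^{(k)}=p\,r_1^{-L}\rho_i^{-1/2}\sum_w{:}(Y_0)_w{:}\;{:}\operatorname{tr}\big(Y_{k,i}(Y_k)_w\big){:}\,.$$
Given $(Y_0,X)$, the $f^{(k)}$ are independent with mean $\mathcal T_i(Y_0,X)$.

A GOE matrix satisfies $\mathbb E\|G\|_{\rm op}^u\le C^u$ for $u\le p$. Since $L=\mathcal O(\log p)$, Hölder's inequality gives $\mathbb E\|f^{(k)}\|^2\le p^C$. The average of $p^C$ of these matrices therefore satisfies both bounds of Lemma 2, and we conclude as in Case 1.

**Computation.** There are $m^L=p^{\mathcal O(1)}$ words. Each Wick ordering is an expectation over imaginary Gaussian noise. Replace these expectations by one independent draw each and take the real part. This gives a conditionally unbiased version of the target, with second moment at most $p^C$ by the same Hölder bound. Averaging $p^C$ repetitions preserves both bounds of Lemma 2. $\square$

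### A.4 Proof of Theorem 3 (statistical thresholds)

Write $W_k=U_kY_kU_k^\top$ and $W=(W_1,\dots,W_K)$. By (3),
$$\Gamma_K=\frac1{p+1}\sum_j\zeta_j^2\,\mathbb E\big\|\mathbb E[R_j\mid Y_0,W]\big\|^2.\tag{14}$$
Let $O=U_*XU_*^\top$, with a further independent Haar matrix $U_*$. Given $O$, the tuples $Y_0,W_1,W_2,\dots$ are independent and identically distributed. Moreover, $W$ is conditionally independent of $(X,Y_0)$ given $O$.

We need two inequalities for the mutual information $I$. First, suppose that given $A$, the matrix $H$ is a shift of $\sqrt v$ times a GOE matrix. The relative entropy with respect to a Gaussian is at least that of the Gaussian shift with the same mean. So for every random variable $V$,
$$\mathbb E\big\|\mathbb E[H\mid A,V]-\mathbb E[H\mid A]\big\|^2\le\frac{4v}p\,I(H;V\mid A).\tag{15}$$

Second, the conditional density of $Y_0$ given $W$, relative to its marginal density, has logarithmic gradient $\frac p2\frac{\sqrt{\rho_j}}{1-\rho_j}\mathbb E[R_j\mid Y_0,W]$ in class $j$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
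$$I(Y_0;W)\le\frac p4\sum_j\frac{\rho_j}{(1-\rho_j)^2}\,\mathbb E\big\|\mathbb E[R_j\mid Y_0,W]\big\|^2.\tag{16}$$

**Lemma 3.** *Let the views $A,B$ have correlations $\kappa_j$ with $\sum_j\kappa_j^2<1$, and let $U$ be an independent Haar matrix. Then $I(A;UBU^\top)$ is bounded uniformly in $p$.*

*Proof.* Expand the likelihood ratio of $(A,B)$ against independence by Mehler's formula. Averaging over $U$ keeps only the invariant Hermite polynomials. The averaged ratio therefore has second moment
$$\sum_{\mathbf d\in\mathbb N_0^m}n_{\mathbf d}\prod_j\kappa_j^{2d_j},$$
where $n_{\mathbf d}$ is the dimension of the space of invariant polynomials of multidegree $\mathbf d$.

These invariants are spanned by products of traces of words (Procesi, 1976). So the second moment is at most $\prod_{w\ne\emptyset}(1-(\kappa^w)^2)^{-1}$. This product is finite, because $\sum_w(\kappa^w)^2$ is a convergent geometric series. Its logarithm bounds the mutual information, by Jensen's inequality. $\square$

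**Parts 1 and 2.** Take $V=O$ for part 1 and $V=W_1$ for part 2. In part 1, replacing $W$ by $O$ can only increase (14).

Let $H_j=X_j+\delta^{-1/2}G_j$, with fresh GOE matrices $G_j$. The pair $(Y_0,H)$ has a sufficient statistic $A$ for $X$, whose squared correlations $\rho'_j$ with $X$ satisfy
$$\frac{\rho_j'}{1-\rho_j'}=\frac{\rho_j}{1-\rho_j}+\delta .$$
For small fixed $\delta$ we have $\sum_j\rho'_j<1$ in part 1, and $\sum_j\rho_j'\rho_j<1$ in part 2. Lemma 3 then gives
$$I(H_j;V\mid Y_0)\le I(A;V)\le C.$$
By (15), $\mathbb E\|\mathbb E[R_j\mid Y_0,V]\|^2\le C/p$. Now (14) proves both parts.

**Part 3.** Choose $t<1$ with $t^2r_1>1$, and put $A_j=tY_{0,j}+\sqrt{1-t^2}\,G_j$. Apply Lemma 2 to $A$, $B=X$ and $R=Y_{0,1}-tA_1$. The target is a function of $(A,O)$, so Cauchy–Schwarz gives $\mathbb E\|\mathbb E[R\mid A,O]\|^2\ge cp$. By (15),
$$I(Y_0;O)\ge I(Y_{0,1};O\mid A)\ge cp^2.\tag{17}$$

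Put $P=p(p+1)/4$. Since the tuples are conditionally i.i.d., the increments $I(W_{k+1};O\mid W_1,\dots,W_k)$ decrease in $k$. Hence
$$I(Y_0;O)-I(Y_0;W)=I(Y_0;O\mid W)\le\frac{I(O;W_1,\dots,W_{K+1})}{K+1}\le P\varepsilon_K,\tag{18}$$
where
$$\varepsilon_K=\frac1{K+1}\sum_j\log\Big(1+\frac{(K+1)\rho_j}{1-\rho_j}\Big)\longrightarrow0 .$$
The last step of (18) bounds the information by $I(X;Y_1,\dots,Y_{K+1})$, which is explicit.

For $K\ge C$, (17) and (18) give $I(Y_0;W)\ge cp^2$. Then (16) and (14) give $\Gamma_K\ge c$.

**Part 4.** We have $I(Y_0;X)=-P\sum_j\log(1-\rho_j)\ge Pr_1$ and
$$I(Y_0;X)=I(Y_0;O)+I(Y_0;X\mid O).$$
Put $s=r_1/(1-\bar\rho)>1$. Round $U_*$ to an operator-norm net of the orthogonal group with mesh $s^{-1/2}$ and at most $(3\sqrt s)^{p^2}$ points.

The rounded rotation has entropy at most $p^2\log(3\sqrt s)$. Rounding moves $X_j$ by at most $2s^{-1/2}\|X_j\|$. The remaining information is therefore bounded by the Gaussian relative entropy
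$$\frac p4\sum_j\frac{\rho_j}{1-\rho_j}\cdot\frac{4(p+1)}s\le4P .$$
Thus $I(Y_0;X\mid O)\le P(9+2\log s)$. Once $\varepsilon_K\le1$, (18) gives
$$I(Y_0;W)\ge P(r_1-10-2\log s).$$

For $\beta_j=0$ we have $\zeta_j^2=\rho_j/(1-\rho_j)$ and $\Delta^{\rm STS}=r_1$. So (16) and (14) give $I(Y_0;W)\le P\,\Gamma_K/(1-\bar\rho)$. Combining the two bounds on $I(Y_0;W)$ proves the claim. $\square$

### A.5 Proof of Theorem 4 (transfer to covariance matrices)

The scale $n\gg p^3$ is the known one for Gaussian approximation of Wishart matrices (Bubeck et al., 2016). We need a rate, which we derive directly.

Fix $\theta$ with $\|\theta\|_{\rm op}\le3\bar\sigma$. Let $S$ be the sample covariance for $\Omega=I+\epsilon\theta$, and put $Z=(S-\Omega)/\epsilon$. The Wishart density of $Z$ has logarithmic gradient
$$\epsilon\Big(\frac{n-p-1}2S^{-1}-\frac n2\Omega^{-1}\Big)=-\frac p2\Big(S^{-1}Z\Omega^{-1}+\epsilon(1+1/p)S^{-1}\Big).$$
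The GOE density has logarithmic gradient $-pZ/2$. Moreover,
$$S^{-1}Z\Omega^{-1}-Z=-\epsilon\,S^{-1}\big((\theta+Z)Z\Omega+Z\theta\big)\Omega^{-1}.$$

For $n\ge4p$ and large $p$, every fixed moment of $\|Z\|_{\rm op}$ and of $\|S^{-1}\|_{\rm op}$ is bounded (Davidson and Szarek, 2001; Chen and Dongarra, 2005). The two gradients therefore differ by at most $C\epsilon^2p^3$ in mean square. By the logarithmic Sobolev inequality, the relative entropy of $Z$ with respect to the GOE is at most $C\epsilon^2p^2=Cp^3/n$.

Sum over the $m(K+1)$ matrices and apply Pinsker's inequality. The conditioning event fails with probability at most $CKe^{-cp}$. So the joint laws of parameters and observations in the two models are $o(1)$ apart in total variation.

The loss of a projected estimator is at most $C(1+\sum_j\|\theta^0_j\|^2/p)$, which is uniformly integrable. Its two ESEs thus differ by $o(1)$, uniformly over estimators. Finally, projection cannot increase the loss when $\theta^0$ lies in the balls. This always holds in the covariance model, and holds with probability $1-o(1)$ in the model of Section 2. $\square$
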